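# Unbiased Inference in Polynomial Time for Partially Observed Lévy-Process Models, Without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of Bayesian inference for a partially observed Lévy-driven stochastic differential equation grows with the number $n$ of observations. The usual bounds are exponential in $n$ unless the filter forgets its initial condition. We show that no forgetting is needed when the data come from the model. It suffices that the coefficients are bounded and Lipschitz, the large jumps have all moments, and the transition kernel is uniformly continuous in total variation, at any rate. The bootstrap particle filter then estimates the likelihood at a cost polynomial in $n$. For noise with no Gaussian part and Blumenthal–Getoor index below one, we construct exactly unbiased estimators of posterior expectations with bounded variance and polynomial expected cost. Lower bounds, valid for every algorithm that evaluates the coefficients pointwise, show that neither the continuity of the kernel nor the restriction on the data can simply be dropped.

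## 1 Introduction

Stochastic differential equations (SDEs) driven by Lévy processes are standard models for quantities that move by jumps, such as prices and insurance reserves. The solution is usually seen only through noisy measurements at discrete times. The result is a hidden Markov model whose transition kernel is in general available only through a time-discretization.

This article concerns Bayesian inference for the static parameter of such a model with no discretization error. We ask how its cost depends on the number $n$ of observations. Ruzayqat and Jasra [19], building on [6, 13], run particle Markov chain Monte Carlo [1] on a coarse discretization and correct it with coupled particle filters at random levels. Their estimator is consistent for the exact posterior. Exactly unbiased estimators of filtering expectations for diffusions are given in [14]. The guarantees in these works are for fixed $n$. They rest on Gronwall's lemma over $[0,n]$ and on products of $n$ likelihood factors, both of which give constants exponential in $n$. They therefore say little about series of realistic length.

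There is a large literature on removing such constants for particle filters. It uses uniform mixing [5, 7], drift and minorization conditions [22], local Doeblin conditions [11], or stability of the filter itself [20]. See [8] for recent time-uniform bounds that include the discretization error. These approaches rely on some form of forgetting, and the assumptions of [19] provide none. The signal may be transient, it may escape along routes that the sensor cannot tell apart, and two solutions driven by the same noise may separate exponentially fast.

We prove three results for such models in fixed dimension. To our knowledge, the first two are the first polynomial bounds for these models that need no form of stability.

1. **Particle filters (Theorem 4.1).** Let the transition kernel be uniformly continuous in total variation, and let the data come from the model. Then the unmodified bootstrap filter has small relative error with polynomially many particles and discretization steps.
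2. **Unbiased inference (Theorem 6.1).** Suppose also that the noise has no Gaussian part and has index below one. We construct an estimator of the normalized posterior expectation that is exactly unbiased for every data set. Its expected cost is polynomial in $n$, and its variance is at most one with high probability over the data. The degree of the polynomial does not depend on the modulus of continuity of the kernel.
3. **Lower bounds (Theorem 7.1).** Without continuity of the kernel, every algorithm needs of order $2^{n/10}$ evaluations of the coefficients, even for data from the model. With continuity but arbitrary data, every algorithm needs $e^{\sqrt n/3}$ evaluations.

The upper bounds use two ideas. First, the future likelihood is a Hölder function of the state, so it is controlled by its values at polynomially many points. On data from the model, none of these values can be much larger than the true predictive density. This replaces mixing.

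Second, debiasing needs an approximation that converges faster than Monte Carlo, and rounding the state to a grid is far too slow for this. We use inclusion–exclusion over the rounding *times*. It gives an arbitrarily high order of accuracy on the same grid, and it simulates the SDE only over windows too short for trajectories to separate much.

Several tools are classical. Lemma 4.1 is an inequality of Doeblin–Fortet type [10], and its use for perturbations is in the spirit of [15]. The likelihood-ratio bound goes back to Ville [21]. Debiasing is due to [16, 18], and our Euler scheme is a lattice variant of that in [9]. Computing a main part exactly and sampling the remainder goes back to [3]; see [12] for integral equations. That noise can remove computational hardness from dynamics was shown for invariant measures in [4], and storing a computation in the digits of the state is the idea of [17].

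Section 2 gives the model and Section 3 treats short time windows. Section 4 contains the substitute for mixing and the result on particle filters. The algorithm is described in Section 5 and analyzed in Section 6. Section 7 proves the lower bounds.

## 2 Partially Observed Lévy-Process Model

### 2.1 Notations

We write $|\cdot|$ for the maximum norm. For $\psi:\mathbb R^d\to\mathbb R$, set
$$\|\psi\|=\|\psi\|_\infty+[\psi],\qquad [\psi]=\sup_{y\ne y'}\frac{|\psi(y)-\psi(y')|}{|y-y'|^{1/2}}.$$
This norm is submultiplicative, and $\|\cdot\|$ also denotes the induced operator norm. The sum of $\|\psi\|_\infty$ and the Lipschitz constant of $\psi$ is $\|\psi\|_{BL}$. For a signed measure, $\|\mu\|_{TV}=\sup_{\|\psi\|_\infty\le1}|\mu(\psi)|$.

The constants $C$, $c$ and the exponents $p$ may change from line to line. The constants depend only on the dimensions, the driving process and the bounds in the assumptions below. The exponents depend only on the dimensions and on the number $\alpha$ of Assumption 2.3. None of them depends on $n$, the data or the prior.

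### 2.2 Model

Let $\overline\Pi$ be a prior on $\Theta=[0,1]^{d_\theta}$. Let $X$ be an $r$-dimensional Lévy process with Lévy measure $\nu$. The signal is the $\mathbb R^d$-valued solution of
$$dY_t=f_\theta(Y_{t-})\,dX_t,\qquad Y_0=0,$$
and $M_\theta$ is its transition kernel over unit time. One coordinate of $X$ may be $t$, so a drift term is included.

Given $(\theta,Y)$, the observations $Z_1,\dots,Z_n$ are independent, and $Z_k$ has density $g_\theta(Y_k,\cdot)$ with respect to a measure $\lambda$ on $\mathbb R^{d_z}$. We write $\mathbb P$ for the joint law of $(\theta,Y,Z)$, and $\mathbb P_\theta$ for the law given $\theta$. For data $z_{1:n}$, put $G_k(y)=g_\theta(y,z_k)$ and
$$\mathcal L_k(\theta)=\mathbb E_\theta\prod_{i=1}^kG_i(Y_i),\qquad \mathcal L_k=\int\mathcal L_k(\theta)\,\overline\Pi(d\theta),\qquad\mathcal L_0=1.$$
When $\mathcal L_n>0$, the posterior is
$$\Pi(d\theta,dy_{1:n})=\mathcal L_n^{-1}\,\overline\Pi(d\theta)\prod_{k=1}^nG_k(y_k)M_\theta(y_{k-1},dy_k).$$
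We estimate $\Pi(\varphi)$ for test functions
$$\varphi(\theta,y_{1:n})=\prod_{k=1}^n\varphi_k(\theta,y_k),\qquad \varphi_k:\Theta\times\mathbb R^d\to[0,1]\ \text{ 1-Lipschitz}.\tag{2.1}$$
After an affine rescaling, these include the moments of $\theta$ and all bounded Lipschitz functions of $(\theta,Y_k)$.

**Assumption 2.1.**

(i) The map $(\theta,y)\mapsto f_\theta(y)$ is bounded and Lipschitz.

(ii) $\int_{|x|>1}|x|^q\,\nu(dx)<\infty$ for every $q$.

(iii) The map $(\theta,y)\mapsto g_\theta(y,z)$ is bounded and Lipschitz, uniformly in $z$.

(iv) The $\lambda$-measure of unit cubes is bounded, and $\sup_{\theta,y}\int|z-h(y)|\,g_\theta(y,z)\,\lambda(dz)<\infty$ for some Lipschitz function $h$.

For example, $Z_k$ may be $h(Y_k)$ plus Gaussian noise. Unlike [19], we need no lower bound on $g$. Our moment condition is stronger than theirs, and we require regularity in $\theta$.

Under (i) and (ii), the standard moment inequalities for stochastic integrals [2, Chapter 4] and Gronwall's lemma give the following bounds. Here the solutions start at $y$ and $y'$ and are driven by the same noise:
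$$\sup_{t\le1}\mathbb E|Y_t^{\theta,y}-Y_t^{\theta',y'}|^2\le C\big(|y-y'|^2+|\theta-\theta'|^2\big),\qquad \mathbb E|Y_1^{\theta,y}-y|^q\le C_q.\tag{2.2}$$
Hence the posterior exit probability $\tau_R=\Pi(\max_{k\le n}|Y_k|>R)$ satisfies, on average over the data,
$$\mathbb E\,\tau_R=\mathbb P\big(\max_{k\le n}|Y_k|>R\big)\le C_q(n/R)^q,\qquad q\ge1.\tag{2.3}$$

The next condition takes the place of the transition density assumed in [19]. No rate of convergence is required.

**Assumption 2.2.** As $s\to0$,
$$\omega(s):=\sup_\theta\sup_{|y-y'|\le s}\|M_\theta(y,\cdot)-M_\theta(y',\cdot)\|_{TV}\to0.$$

### 2.3 Lévy Processes

**Proposition 2.1.** *Let Assumption 2.1 hold. Suppose that $\nu$ dominates an infinite measure that is absolutely continuous with respect to Lebesgue measure on a subspace $\mathsf V\subset\mathbb R^r$. Suppose also that $f_\theta(y)P_{\mathsf V}f_\theta(y)^\top\ge cI_d$ for all $(\theta,y)$, where $P_{\mathsf V}$ is the orthogonal projection onto $\mathsf V$. Then Assumption 2.2 holds.*

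*Proof.* Split from $X$ an independent compound Poisson process of large finite rate $\Lambda$ whose jumps have a density on $\mathsf V$. Let $T$ and $U$ be the time and size of its first jump.

The law of $v+FU$ is continuous in total variation at every $(v,F)$ with $F\mathsf V=\mathbb R^d$. To see this, complete $F|_{\mathsf V}$ to an invertible matrix by adding fixed rows. Then approximate the density of $U$ in $L^1$ by a continuous function of compact support.

The matrices $f_\theta(y)$ lie in a compact set of such $F$. So the laws of $y+f_\theta(y)U$ and $y'+f_\theta(y')U$ are within $\omega_0(|y-y'|)$ of each other, where $\omega_0\le2$ and $\omega_0(0+)=0$.

Before $T$, drive the two solutions by the same noise. Apply (2.2) to the remaining Lévy process, which is independent of $(T,U)$. This gives $\mathbb E[|Y_{T-}-Y'_{T-}|;T\le1]\le C_\Lambda|y-y'|$. The strong Markov property now yields $\omega(0+)\le2e^{-\Lambda}$. Let $\Lambda\to\infty$. ∎

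The last assumption is needed only for unbiased estimation. It places us in the regime where the Euler scheme of [9, 19] has mean square rate $\beta>1$.

**Assumption 2.3.** The process $X$ has no Gaussian part, and $\int_{|x|\le1}|x|^\alpha\nu(dx)<\infty$ for some $\alpha\in[2/3,1)$.

The bound $\alpha\ge2/3$ loses no generality. With uniformly elliptic coefficients, the conditions on the noise hold for the truncated stable process used in [19], for gamma and variance gamma processes, and for tempered stable processes of index below one.

Costs are counted in the real number model. Each of the following has unit cost:

- an elementary operation or a uniform draw;
- an evaluation of $f$, $g$ or $\varphi_k$;
- a draw from $\overline\Pi$, or from the normalized restriction of $\nu$ to $\{|x|\ge\delta\}$;
- an evaluation of $\int_{|x|<\delta}x\,\nu(dx)$, or of the mass of a box under $\nu$ or $\overline\Pi$.

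## 3 Numerical Approximations

### 3.1 Randomized Debiasing

We recall the single-term estimator of [18].

**Lemma 3.1.** *Let $0<u<s$. For $j>j_0$, suppose that $D_j$ can be sampled at expected cost at most $B2^{uj}$ and that $\mathbb ED_j^2\le v2^{-sj}$. Draw $j>j_0$ with probability $\pi_j\propto2^{-(u+s)j/2}$, and then sample $D_j$. Then $D_j/\pi_j$ has mean $\sum_{j>j_0}\mathbb ED_j$, second moment at most $Cv2^{-sj_0}$, and expected cost at most $CB2^{uj_0}$.*

*Proof.* The series of means converges absolutely. The second moment is $\sum_j\mathbb ED_j^2/\pi_j$, and the cost is at most $\sum_j\pi_jB2^{uj}$. Both are bounded by geometric series with ratio $2^{-(s-u)/2}$. ∎

To *debias* a sequence of estimators $(\xi_j)_{j\ge j_0}$ with rates $(u,s)$ means to return $\xi_{j_0}+(\xi_j-\xi_{j-1})/\pi_j$, using three independent samples. If $\mathbb E(\xi_j-x)^2\le v2^{-sj}$ for all $j\ge j_0$, the result has mean $x$ and variance at most $Cv2^{-sj_0}$.

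### 3.2 A Lattice Euler Scheme

Let Assumptions 2.1 and 2.3 hold, and write $X_t=bt+\sum_{s\le t}\Delta X_s$. For $l\ge0$, set
$$\delta_l=2^{-l/\alpha},\qquad b_l=b+\int_{|x|<\delta_l}x\,\nu(dx),\qquad\beta=2/\alpha-1\in(1,2].$$
Call a jump $x$ *large* if $|x|\ge\delta_l$. Large jumps occur at rate at most $C2^l$. Let $\langle\cdot\rangle$ round each coordinate down to a multiple of $4^{-l}$, and divide time into steps of length $2^{-l}$. The piecewise constant process $Y^l$ is updated as follows.

- At a large jump $x$, move from $y$ to $\langle y+f_\theta(y)\langle x\rangle\rangle$. Skip the jump if $|x|>2^l$, or if it is not among the first $2^l$ large jumps of its step.
- At the end of a step, move from $y$ to $\langle y+f_\theta(y)b_l2^{-l}\rangle$.

**Lemma 3.2.** *From any common starting point, $\mathbb E|Y_k^l-Y_k|^2\le C^k2^{-\beta l}$ for all $k\ge1$.*

*Proof.* Write $X=X^l+W^l$, where $W^l$ is the martingale of compensated jumps smaller than $\delta_l$. Then $\mathbb E|W_1^l|^2\le C\delta_l^{2-\alpha}=C2^{-\beta l}$. On $[0,1]$ we have
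$$Y_t^l=Y_0+\int_0^tf_\theta(Y^l_{s-})\,dX_s^l+\varrho_t,$$
where the error $\varrho$ has three sources. Let $V=\sum_{s\le1}|\Delta X_s|$, which has all moments.

*Rounding* contributes at most $C4^{-l}$ per update. The number of updates has $L^2$ norm at most $C2^l$.

*Applying the drift at the ends of the steps* contributes at most $C2^{-l}$ times one plus the total variation of $Y^l$. That variation is bounded in $L^2$.

*Skipped jumps* contribute at most $C\sum_{s\le1}|\Delta X_s|\mathbb I_{\{|\Delta X_s|>2^l\}}+CV\mathbb I_E$, where $E$ is the event that some step has more than $2^l$ large jumps. The first term has $L^2$ norm at most $C2^{-l}$ by Assumption 2.1(ii). So does the second, since $\mathbb P(E)\le2^lC^{2^l}/(2^l)!\le C2^{-4l}$.

Thus $\mathbb E\sup_{t\le1}|\varrho_t|^2\le C4^{-l}$. Gronwall's lemma gives the case $k=1$, uniformly in the starting point. By (2.2), the $L^2$ error at time $k$ is at most $C$ times the error at time $k-1$, plus $C2^{-\beta l/2}$. The claim follows by induction. ∎

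**Proposition 3.1.** *Let $\sigma=(\beta-1)/(2+5d+3r)$. For all $T,N\ge1$ and any starting point, there is an unbiased estimator of $\mathbb E_\theta\prod_{k=1}^TH_k(Y_k)$ that is linear in each $H_k$. Its expected cost is at most $C^TN$, and its variance is at most $C^TN^{-1-\sigma}\prod_k\|H_k\|_{BL}^2$.*

*Proof.* The construction is linear in each $H_k$, so we may take $\|H_k\|_{BL}\le1$. Put $F_l=\prod_kH_k(Y_k^l)$.

Up to time $T$, the process $Y^l$ moves by at most $CT8^l$. It therefore has at most $(CT32^l)^d$ possible states. A retained jump has at most $(C8^l)^r$ rounded values, whose probabilities are computable. The number of large jumps in a step is Poisson. A forward recursion thus computes $\mathbb EF_l$ *exactly*, at cost at most $CT^{d+1}2^{(2+5d+3r)l}$.

Do this for the largest $l_0$ with $2^{(2+5d+3r)l_0}\le N$. For $l>l_0$, the difference $F_l-F_{l-1}$, computed with common noise, has expected cost at most $CT2^l$. By Lemma 3.2 its second moment is at most $C^T2^{-\beta l}$. Add to $\mathbb EF_{l_0}$ the average of $\lceil N2^{-l_0}\rceil$ independent copies of the estimator in Lemma 3.1, with rates $(1,\beta)$. The variance is at most $C^T2^{-(\beta-1)l_0}/N\le C^TN^{-1-\sigma}$. ∎

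## 4 Feynman–Kac Operators and the Particle Filter

Throughout this section only Assumptions 2.1 and 2.2 are used.

### 4.1 A Smoothing Inequality

Fix an integer $R\ge1$ and set $\chi(y)=1\wedge(R+1-|y|)_+$. Let $c_0\ge1$ be the constant from Step 1 of the proof of Proposition 4.1, which depends only on Assumption 2.1. Given $\varphi$ as in (2.1) and numbers $a_1,\dots,a_n\ge1/c_0$, define
$$Q_k\psi=a_k^{-1}\,\chi\,M_\theta(\varphi_kG_k\psi),\qquad Q_{i:j}=Q_{i+1}\cdots Q_j,\qquad\ell(\theta)=Q_{0:n}1(0),$$
with $Q_{j:j}=\mathrm{Id}$. We add a superscript $\theta$ when needed. The operators are positive, so their norms on bounded functions are
$$u_{i,j}=\|Q_{i:j}1\|_\infty.$$
Put $u^*_{i,j}=\max_{i\le k\le j}u_{k,j}\ge1$.

**Lemma 4.1.** *For every $\rho\in(0,1/2]$ there is a constant $C_\rho$ such that*
$$\|Q_{i:j}\psi\|\le\rho^{j-i}\|\psi\|+C_\rho u^*_{i,j}\|\psi\|_\infty.\tag{4.1}$$
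*Moreover,*
$$\|Q^\theta_{i:j}1-Q^{\theta'}_{i:j}1\|_\infty\le C|\theta-\theta'|^{1/2}\sum_{k=i+1}^ju^{\theta'}_{i,k-1}\,u^{*,\theta}_{k,j}.\tag{4.2}$$

*Proof.* For $t>0$, let $\psi_t(y)=\inf_x\{\psi(x)+[\psi]t^{-1/2}|x-y|\}$. This function has Lipschitz constant at most $[\psi]t^{-1/2}$, and $\|\psi-\psi_t\|_\infty\le[\psi]\sqrt t$.

Let $|y-y'|=s$ and take $t=As$. Apply (2.2) to $\psi_t$ and Assumption 2.2 to $\psi-\psi_t$. This gives
$$|M_\theta\psi(y)-M_\theta\psi(y')|\le[\psi]\sqrt s\,\big(CA^{-1/2}+\omega(s)A^{1/2}\big).$$
Choose $A$ large and then $s_0$ small. The bracket is then as small as we wish for all $s\le s_0$. For $s>s_0$, use the bound $2\|\psi\|_\infty\sqrt{s/s_0}$.

Since $\|\chi\|\le2$ and $\|\varphi_kG_k/a_k\|\le C$, we obtain $\|Q_k\psi\|\le\rho\|\psi\|+C_\rho\|\psi\|_\infty$. Iteration gives (4.1).

By (2.2), $\|(Q_k^\theta-Q_k^{\theta'})\psi\|_\infty\le C|\theta-\theta'|^{1/2}\|\psi\|$. Insert this bound and (4.1) into
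$$Q^\theta_{i:j}-Q^{\theta'}_{i:j}=\sum_{k=i+1}^jQ^{\theta'}_{i:k-1}(Q_k^\theta-Q_k^{\theta'})Q^\theta_{k:j}$$
to get (4.2). ∎

### 4.2 Regular Data

**Definition 4.1.** Data with $\mathcal L_n>0$ are *$(R,\kappa)$-regular* if there are $a_1,\dots,a_n\ge1/c_0$ such that, for $\varphi\equiv1$,
$$\kappa^{-1}\le\frac{a_1\cdots a_k}{\mathcal L_k}\le\kappa\quad(k\le n),\qquad u^\theta_{i,j}\le\kappa\quad(\theta\in\Theta,\ 0\le i\le j\le n).$$

By positivity, the bound on $u_{i,j}$ then holds for every $\varphi$ in (2.1). Lemma 4.1 gives
$$\|Q_{i:j}\|\le C\kappa,\qquad|\ell(\theta)-\ell(\theta')|\le Cn\kappa^2|\theta-\theta'|^{1/2}.\tag{4.3}$$
Put $I=\mathcal L_n/(a_1\cdots a_n)$. The cutoff affects only paths that leave $[-R,R]^d$, so
$$I\ge\kappa^{-1},\qquad0\le\Pi(\varphi)-I^{-1}\!\int\ell\,d\overline\Pi\le\tau_R.\tag{4.4}$$

The following proposition is our substitute for mixing.

**Proposition 4.1.** *For every prior, every $n,R\ge1$ and every $\varepsilon\in(0,1)$, the data are $(R,C(nR/\varepsilon)^p)$-regular with $\mathbb P$-probability at least $1-\varepsilon$.*

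*Proof.* Let $\mathcal F_i=\sigma(Z_{1:i})$. The conditional density of $Z_{i+1:j}$ given $\mathcal F_i$ is $\mathcal L_j/\mathcal L_i$. So for every sub-probability density $q$, which may depend on $Z_{1:i}$,
$$\mathbb E\big[q(Z_{i+1:j})\,\mathcal L_i/\mathcal L_j\,\big|\,\mathcal F_i\big]\le1.\tag{4.5}$$

*Step 1: the numbers $a_k$.* Put $Z_0=h(0)$ and $P_{i,j}=\prod_{k=i+1}^j(1+|Z_k-Z_{k-1}|)$. By Assumption 2.1(iv), we may use $q=c^{j-i}P_{i,j}^{-d_z-1}$ in (4.5) for a small constant $c$. Also,
$$P_{i,j}^{1/2}\le\prod_{k=i}^j\big(1+|Z_k-h(Y_k)|\big)\prod_{k=i+1}^j\big(1+C|Y_k-Y_{k-1}|\big),$$
so successive conditioning gives $\mathbb EP_{i,j}^{1/2}\le C^{j-i}$.

Apply Markov's inequality to both estimates, for the at most $n^2$ pairs $i<j$. We get a constant $c_0\ge1$ and an event $E$ of probability at least $1-\varepsilon/2$ on which
$$\mathcal L_i/\mathcal L_j\le\kappa_1c_0^{j-i}\quad(i\le j),\qquad\kappa_1=(4n^2/\varepsilon)^{2d_z+3}.$$
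Define the $a_k$ by $a_1\cdots a_j=\max_{0\le i\le j}\mathcal L_ic_0^{-(j-i)}$. Then $a_j\ge1/c_0$. On $E$ we also have $\mathcal L_j\le a_1\cdots a_j\le\kappa_1\mathcal L_j$.

*Step 2: all starting points, for one parameter $\theta'$.* For $k<j$, the function $Q_{k:j}1$ vanishes outside $[-R-1,R+1]^d$. Let $\mathsf N$ be an $s$-net of this cube. By (4.1), for $i\le k\le j$,
$$u_{k,j}\le\max_{x\in\mathsf N}Q_{k:j}1(x)+C\sqrt s\,u^*_{i,j}.$$
Fix the constant $s$ so that $C\sqrt s\le1/2$. We may take $|\mathsf N|\le CR^d$, and
$$u^*_{i,j}\le2\max_{i\le k\le j}\max_{x\in\mathsf N}Q_{k:j}1(x).$$

Let $q_x$ denote the density of the observations under $\theta'$ when the signal starts at $x$. For an empty sequence of observations it equals one. On $E$,
$$u^{\theta'}_{i,j}\le V_{i,j}:=2\kappa_1\sum_{k=i}^j\sum_{x\in\mathsf N}q_x(Z_{k+1:j})\,\mathcal L_k/\mathcal L_j.$$
The variable $V_{i,j}$ is $\mathcal F_j$-measurable. By (4.5),
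$$\mathbb E[V_{i,j}\mid\mathcal F_i]\le\Lambda:=2\kappa_1(n+1)|\mathsf N|.$$

*Step 3: all parameters.* Let $C$ be the constant in (4.2), and define $w$ by $C\sqrt w=1/(2n^2\Lambda)$. By backward recursion in $i$, set
$$U_{i,j}=V_{i,j}+C\sqrt w\sum_{i<k\le k'\le j}V_{i,k-1}U_{k',j}.$$
By (4.2) and induction, on $E$ we have $u^\theta_{i,j}\le U_{i,j}$ whenever $|\theta-\theta'|\le w$.

The variable $V_{i,k-1}$ is $\mathcal F_{k'}$-measurable. A second backward induction therefore gives
$$\mathbb E[U_{i,j}\mid\mathcal F_i]\le\Lambda+C\sqrt w\,n^2\Lambda\cdot2\Lambda=2\Lambda.$$
Cover $\Theta$ by at most $Cw^{-d_\theta}$ balls of radius $w$. By Markov's inequality, with probability at least $1-\varepsilon/2$, all the variables $U_{i,j}$, $i<j$, belonging to their centres are at most $C\Lambda n^2w^{-d_\theta}/\varepsilon$. This number and $\kappa_1$ are both at most $C(nR/\varepsilon)^p$. ∎

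### 4.3 Particle Filter

Let $M^l_\theta$ be the kernel of any scheme with $\mathbb E|Y_1^l-Y_1|^2\le C2^{-\beta l}$ for some $\beta>0$, uniformly in $\theta$ and the starting point. By [9, Theorem 2], the Euler scheme of [9, 19] has this property at cost $O(2^l)$ whenever the Blumenthal–Getoor index is below two. A Gaussian part is allowed here.

The bootstrap filter with multinomial resampling starts from $\gamma_0^N=\delta_0$. At time $k$ it draws $\xi_k^1,\dots,\xi_k^N$ independently from $\gamma_{k-1}^NM_\theta^l/\gamma_{k-1}^N(1)$, and sets
$$\gamma_k^N=\gamma_{k-1}^N(1)\,\frac1N\sum_{i=1}^NG_k(\xi_k^i)\,\delta_{\xi_k^i}.$$
If the mass vanishes, it stays zero. The mean of $\gamma_k^N(1)$ is the likelihood of $z_{1:k}$ in the level-$l$ model. In particular, it is a probability density in $z_{1:k}$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold and let $\varepsilon\in(0,1)$. If $N\wedge2^{\beta l}\ge C(n/\varepsilon)^p$, then*
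$$\sup_{\theta\in\Theta}\int\mathbb E\big|\gamma_n^N(1)-\mathcal L_n(\theta)\big|\,\lambda^{\otimes n}(dz_{1:n})\le\varepsilon.$$
*In particular, for data drawn from $\mathbb P_\theta$, the mean relative error of the likelihood estimate is at most $\varepsilon$.*

*Proof.* Take the prior $\delta_\theta$, so that $\mathcal L_k=\mathcal L_k(\theta)$, and take $\varphi\equiv1$. Both $\mathbb E\gamma_n^N(1)$ and $\mathcal L_n$ integrate to one. The integral in the theorem therefore equals $2\mathbb E(1-\gamma_n^N(1)/\mathcal L_n)_+$, where the expectation now includes the data.

By (2.3), choose $R=\lceil Cn/\varepsilon\rceil$ with $\mathbb E\tau_R\le\varepsilon$. Put $\bar\gamma_k=\gamma_k^N/(a_1\cdots a_k)$. We use Proposition 4.1 and the inequality $\mathbb E[\gamma_k^N(1)/\mathcal L_k]\le1$. Outside an event of probability at most $2\varepsilon$, the data are $(R,\kappa)$-regular with $\kappa=C(n/\varepsilon)^p$, and
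$$\bar\gamma_k(1)\le W:=\kappa n/\varepsilon\qquad(k<n).$$

Fix regular data and set $\psi_k=Q_{k:n}1\ge0$. Given the earlier particles, $\bar\gamma_k(\psi_k)$ has variance at most $C\kappa^2\bar\gamma_{k-1}(1)^2/N$. By (4.3) and $\chi\le1$, its conditional mean satisfies
$$a_k^{-1}\bar\gamma_{k-1}M_\theta^l(G_k\psi_k)\ge\bar\gamma_{k-1}(\psi_{k-1})-C\kappa2^{-\beta l/4}\,\bar\gamma_{k-1}(1).$$
Let $S$ be the sum over $k$ of the conditionally centred variables $\bar\gamma_k(\psi_k)$, each multiplied by $\mathbb I_{\{\bar\gamma_{k-1}(1)\le W\}}$. Then $\mathbb ES^2\le Cn\kappa^2W^2/N$. When all the masses before time $n$ are at most $W$, summing over $k$ gives
$$\bar\gamma_n(1)\ge\ell(\theta)-Cn\kappa W2^{-\beta l/4}-|S|.$$
Divide by $I$, use (4.4), and average over the data:
$$\mathbb E\big(1-\gamma_n^N(1)/\mathcal L_n\big)_+\le3\varepsilon+Cn\kappa^2W\big(2^{-\beta l/4}+N^{-1/2}\big).$$
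Under the stated condition the right side is at most $4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/8$. ∎

## 5 Overall Methodology

From now until Section 7, all three assumptions are in force. Theorem 4.1 gives accuracy $\varepsilon$ at a cost that is a large power of $1/\varepsilon$. To apply Lemma 3.1 we need a power below two, with a constant that is still polynomial in $n$.

Let $\eta=2^{-j}$ with $j\ge1$, and let $\mathsf G=\eta\mathbb Z^d\cap[-R-1,R+1]^d$. Let $J\psi=\sum_x\psi(x)e_x$ be multilinear interpolation on $\eta\mathbb Z^d$, with hat functions $e_x$. Then
$$\|\psi-J\psi\|_\infty\le\sqrt\eta\,\|\psi\|,\qquad\|J\psi\|\le C\|\psi\|,\qquad\|J\psi\|\le C\eta^{-1/2}\|\psi\|_\infty.\tag{5.1}$$
For the second bound, use the first at distances above $\eta$. At smaller distances, use that $J\psi$ has Lipschitz constant at most $C\eta^{-1/2}[\psi]$.

By Proposition 3.1, there is a constant $C_1>1$ with the following property. Each number $Q_{s:t}e_{x'}(x)$ or $Q_{s:t}1(x)$ can be estimated with
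$$\text{expected cost}\le C_1^{t-s}N,\qquad L^2\text{ error}\le C_1^{t-s}\eta^{-1}N^{-(1+\sigma)/2}.\tag{5.2}$$
Set
$$k_0=\Big\lceil\frac{6d+8}\sigma\Big\rceil,\qquad K=k_0+2d+2,\qquad m=\Big\lceil\frac{\log(1/\eta)}{2K\log C_1}\Big\rceil,\qquad B=\Big\lfloor\frac{n-1}{Km}\Big\rfloor.$$
Thus $K$ depends only on the dimensions and $\alpha$, and $C_1^{2Km}\le C/\eta$.

For $1\le b\le B$, the $b$-th *group* consists of the $K$ times
$$\mathsf T_b=\{(b-1)Km+m,\ (b-1)Km+2m,\ \dots,\ bKm\}.$$
Also put $\mathsf T_0=\{0\}$ and $\mathsf T_{B+1}=\{n\}$. For $1\le b\le B$, with products ordered in time, define
$$D_b=\prod_{t\in\mathsf T_b}Q_{t-m:t}(\mathrm{Id}-J),\qquad\widetilde Q_b=Q_{(b-1)Km:bKm}-D_b.$$
Expanding the product gives
$$\widetilde Q_b=\sum_{\emptyset\ne S\subset\mathsf T_b}(-1)^{|S|+1}Q_b^{[S]},\tag{5.3}$$
where $Q_b^{[S]}$ is $Q_{(b-1)Km:bKm}$ with $J$ inserted at the times in $S$. Every term passes through the grid at least once. We will see that $D_b$ is nevertheless of order $\eta^{K/2}$. We therefore replace $\ell(\theta)$ by
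$$\widetilde\ell(\theta)=\widetilde Q_1\cdots\widetilde Q_BQ_{BKm:n}1(0).$$

This number is given by a matrix recursion. Call $(s,t)$ an *edge* if $s<t$ and, for some $b$, $t\in\mathsf T_b$ and $s\in\mathsf T_{b-1}\cup\mathsf T_b$. Every edge has $t-s\le2Km$. For $x,x'\in\mathsf G$, put
$$A_{s,t}(x,x')=\pm\,Q_{s:t}e_{x'}(x),$$
with a plus sign if $s\in\mathsf T_{b-1}$ and a minus sign if $s\in\mathsf T_b$. For $t=n$ there is a single column, in which $e_{x'}$ is replaced by $1$. Define row vectors by
$$v_0=\delta_0,\qquad v_t=\sum_{s:\,(s,t)\text{ an edge}}v_sA_{s,t}.\tag{5.4}$$
A path of edges from $0$ to $n$ amounts to a choice of a nonempty subset of each group, and its sign is the product of the signs in (5.3). Each $J$ acts on a function that vanishes outside $[-R-1,R+1]^d$. Hence $v_n=\widetilde\ell(\theta)$.

---

**Algorithm 1: Estimate of the likelihood**

1. **Input:** $\theta$, $\varphi$, $R$ and $\eta$.
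2. Estimate all entries of all the matrices $A_{s,t}$ independently, using Proposition 3.1 with $N=\eta^{-k_0}$.
3. Run (5.4) with the estimated matrices $\widehat A_{s,t}$ to obtain vectors $\widehat v_t$.
4. **Output:** $\widehat\ell_\eta(\theta)=\widehat v_n$.

---

Let $\check\ell_\eta(\theta)$ be the result of debiasing $\widehat\ell_\eta(\theta),\widehat\ell_{\eta/2}(\theta),\dots$ with rates $(K-1,K)$. Put $K'=K(1+d_\theta)$.

---

**Algorithm 2: Estimate of $\Pi(\varphi)$**

1. **Input:** $\varphi$, $R$ and $\eta$.
2. Partition $\Theta$ into $N'=\eta^{-Kd_\theta}$ cubes of side $\eta^K$. On each cube, let $\ell^\circ$ equal one sample of $\check\ell_\eta$ at its centre.
3. Draw $\theta_1,\dots,\theta_{N'}$ independently from $\overline\Pi$. With fresh samples of $\check\ell_\eta$, compute
$$\widehat I_\varphi=\int\ell^\circ\,d\overline\Pi+\frac1{N'}\sum_{i=1}^{N'}\big\{\check\ell_\eta(\theta_i)-\ell^\circ(\theta_i)\big\}.$$
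4. Repeat Steps 2 and 3 with $\varphi\equiv1$ to obtain $\widehat I_1$.
5. **Output:** $\Xi_{\eta,R}$, the point of $[0,1]$ nearest to $\widehat I_\varphi/\widehat I_1$, or $0$ if $\widehat I_1=0$.

---

The exponent $p_*$ in the last algorithm is fixed in the proof of Theorem 6.1.

---

**Algorithm 3: Unbiased estimator of $\Pi(\varphi)$**

1. **Input:** $\varphi$ and $N\ge1$.
2. Let $(u,s)=(K'-\frac34,K'-\frac14)$, and let $j_0$ be the least positive integer with $2^{uj_0}\ge N$.
3. Let $\Xi_j$ denote the output of Algorithm 2 with $\eta=2^{-j}$ and $R=2^{\lceil j/(4p_*)\rceil}$.
4. **Output:** $\widehat\Pi_N(\varphi)$, obtained by debiasing $(\Xi_j)_{j\ge j_0}$ with rates $(u,s)$.

---

**Remark 5.1.** Every path from $0$ to $n$ uses each observation exactly once, and the estimator of Proposition 3.1 is linear in each potential. So the $a_k$ enter $\widehat I_\varphi$ and $\widehat I_1$ only through the common factor $(a_1\cdots a_n)^{-1}$, which cancels in the ratio. The algorithms can be run with $a_k=1$ and analyzed with the numbers of Definition 4.1. They need to know neither these numbers nor $\kappa$.

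## 6 Main Theoretical Results

**Proposition 6.1.** *Algorithm 1 has expected cost at most $C(nR)^p\eta^{-(K-1)}$. If the data are $(R,\kappa)$-regular and $1/\eta\ge C(nR\kappa)^p$, then*
$$\sup_\theta\mathbb E\big(\widehat\ell_\eta(\theta)-\ell(\theta)\big)^2\le C(nR\kappa)^p\eta^K.$$

*Proof.* There are at most $n^2$ edges, and $|\mathsf G|\le C(R/\eta)^d$. By (5.2), the cost is at most $Cn^2R^{2d}\eta^{-2d-1-k_0}$. This is the stated bound.

*Step 1: the bias.* Take $\rho=\frac12\wedge C_1^{-K}$, so that $\rho^m\le\sqrt\eta$. This $\rho$ is a constant. By (4.1) and (5.1),
$$\|Q_{t-m:t}(\mathrm{Id}-J)\|\le C\rho^m+C_\rho\kappa\sqrt\eta\le C\kappa\sqrt\eta\le1.\tag{6.1}$$
Hence $\|D_b\|\le(C\kappa\sqrt\eta)^K$.

Let $\Lambda_0$ be the largest norm of a product of consecutive operators $\widetilde Q_b$, including the empty product. Telescoping against the exact operators and using (4.3) gives
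$$\Lambda_0\le C\kappa+n\Lambda_0(C\kappa\sqrt\eta)^KC\kappa.$$
By the condition on $\eta$, the last term is at most $\Lambda_0/2$. So $\Lambda_0\le C\kappa$, and the same telescoping sum yields
$$|\widetilde\ell(\theta)-\ell(\theta)|\le Cn\kappa^2(C\kappa\sqrt\eta)^K.\tag{6.2}$$

*Step 2: stability of the recursion.* Let $\Gamma_{s,t}$ be the sum, over all paths of edges from $s$ to $t$, of the products of the matrices $A$. Let $\Gamma_{t,t}$ be the identity. Write $|\cdot|_\infty$ for the maximal absolute row sum of a matrix.

Suppose $s\in\mathsf T_b$ and $t\in\mathsf T_{b'}$ with $b<b'\le B$. Summing over the intermediate times shows that, for a column vector $w$, the vector $\Gamma_{s,t}w$ is the restriction to $\mathsf G$ of
$$\Big[\prod_{t'\in\mathsf T_b,\,t'>s}Q_{t'-m:t'}(\mathrm{Id}-J)\Big]\,\widetilde Q_{b+1}\cdots\widetilde Q_{b'-1}\,\Big[\prod_{t'\in\mathsf T_{b'},\,t'<t}Q_{t'-m:t'}(\mathrm{Id}-J)\Big]\,Q_{t-m:t}\sum_xw(x)e_x.$$
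If $t=n$, everything to the right of $\widetilde Q_{b'-1}$ is replaced by $wQ_{BKm:n}1$. If $s<t$ lie in the same group, there is a single bracket, over $s<t'<t$, and a minus sign. In each case (6.1), (4.3) and (5.1) give
$$|\Gamma_{s,t}|_\infty\le\Lambda:=C\kappa^2\eta^{-1/2}.$$

*Step 3: the sampling error.* By (5.2), the $L^2$ norm of $|\widehat A_{s,t}-A_{s,t}|_\infty$ is at most
$$\zeta:=C(R/\eta)^{2d}\,\eta^{-2}\,\eta^{k_0(1+\sigma)/2}.$$
From (5.4),
$$\widehat v_t-v_t=\sum_{\text{edges }(s,t'),\ t'\le t}\widehat v_s\,(\widehat A_{s,t'}-A_{s,t'})\,\Gamma_{t',t}.$$
Here $\widehat v_s$ is independent of $\widehat A_{s,t'}$, and $v_t=\delta_0\Gamma_{0,t}$.

Let $x$ be the maximum over $t$ of the $L^2$ norm of $\sum_y|\widehat v_t(y)|$. It is finite, and $x\le\Lambda+n^2\Lambda\zeta x$. The choice of $k_0$ gives $k_0(1+\sigma)-4d-6\ge K$, so
$$n^2\Lambda^2\zeta\le Cn^2\kappa^4R^{2d}\eta^{K/2}\le\tfrac12$$
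by the condition on $\eta$. Therefore $x\le2\Lambda$, and the $L^2$ norm of $\widehat v_n-v_n$ is at most $2n^2\Lambda^2\zeta$. Together with (6.2), this proves the claim. ∎

**Proposition 6.2.** *Algorithm 2 has expected cost at most $C(nR)^p\eta^{-(K'-1)}$. If the data are $(R,\kappa)$-regular, then for every $\eta$,*
$$\mathbb E\big(\Xi_{\eta,R}-\Pi(\varphi)\big)^2\le C\tau_R^2+C(nR\kappa)^p\eta^{K'}.$$

*Proof.* By Lemma 3.1, one sample of $\check\ell_\eta$ has expected cost at most $C(nR)^p\eta^{-(K-1)}$, whatever the data. The algorithm uses $4N'$ samples. This gives the cost bound.

If $\eta$ fails the condition of Proposition 6.1, the error bound is trivial after enlarging $C$ and $p$, because its left side is at most one. Otherwise $\check\ell_\eta(\theta)$ has mean $\ell(\theta)$ and variance at most $C(nR\kappa)^p\eta^K$. By (4.3), the same bound holds for $\mathbb E(\check\ell_\eta(\theta)-\ell^\circ(\theta))^2$.

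Conditionally on $\ell^\circ$, the estimator $\widehat I_\varphi$ is unbiased for $\int\ell\,d\overline\Pi$. Hence
$$\mathbb E\Big(\widehat I_\varphi-\int\ell\,d\overline\Pi\Big)^2\le C(nR\kappa)^p\eta^K/N'=C(nR\kappa)^p\eta^{K'}.$$
Finally,
$$|\Xi_{\eta,R}-\Pi(\varphi)|\le2\,|\widehat I_\varphi/I-\Pi(\varphi)|+2\,|\widehat I_1/I-1|.$$
This is trivial when $|\widehat I_1/I-1|\ge1/2$, and follows by direct subtraction otherwise. Now apply (4.4) to $\varphi$ and to $1$. ∎

**Theorem 6.1 (Unbiased inference in polynomial time).** *Let Assumptions 2.1–2.3 hold. There are exponents $p,\delta>0$, depending only on the dimensions and $\alpha$, and a constant $C$, such that the following hold for every prior, all $n,N\ge1$ and every $\varphi$ in (2.1).*

*(i) For every data set, Algorithm 3 has expected cost at most $Cn^pN$.*

*(ii) For every data set with $\mathcal L_n>0$, the estimator $\widehat\Pi_N(\varphi)$ has finite variance, and*
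$$\mathbb E\,\widehat\Pi_N(\varphi)=\Pi(\varphi).$$

*(iii) For every $\varepsilon\in(0,1)$, there is a set of data of $\mathbb P$-probability at least $1-\varepsilon$, not depending on $N$ or $\varphi$, on which*
$$\operatorname{Var}\widehat\Pi_N(\varphi)\le C(n/\varepsilon)^pN^{-1-\delta}.$$

*Proof.* For each $R=2,4,8,\dots$, apply Proposition 4.1 with failure probability $\varepsilon/(2R)$. Apply Markov's inequality to (2.3) with the same failure probability. With probability at least $1-\varepsilon$, for all these $R$ at once, the data are $(R,C(nR/\varepsilon)^p)$-regular and $\tau_R\le C_qn^qR^{1-q}/\varepsilon$.

By Proposition 6.2, there is an exponent $p_*\ge1$, independent of $q$, with two properties. Algorithm 2 has expected cost at most $C(nR)^{p_*}\eta^{-(K'-1)}$. On the set of data just described, its mean square error is at most
$$C(nR/\varepsilon)^{p_*}\eta^{K'}+C_qn^{2q}\varepsilon^{-2}R^{2-2q}.$$
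Take $q=1+2p_*K'$. With $\eta$ and $R$ as in Algorithm 3, we have $R^{p_*}\le C2^{j/4}$ and $R^{2-2q}\le2^{-K'j}$. So $\Xi_j$ has expected cost at most $Cn^p2^{uj}$, and
$$\mathbb E\big(\Xi_j-\Pi(\varphi)\big)^2\le C(n/\varepsilon)^p\,2^{-sj}.\tag{6.3}$$
Since $u<s$, Lemma 3.1 gives (i), and (iii) with $\delta=s/u-1$.

Now take any data with $\mathcal L_n>0$. Then every $\mathcal L_k$ is positive. With $a_k=1$, the data are $(R,\kappa)$-regular for a finite $\kappa$ that does not depend on $R$. Also $\tau_R\le C^n\mathcal L_n^{-1}C_q(n/R)^q$. So (6.3) holds with a finite constant that depends on the data, and Lemma 3.1 gives (ii). ∎

Taking $N=C(n/\varepsilon)^p$ gives an exactly unbiased estimator with variance at most one and expected cost polynomial in $n/\varepsilon$. Independent copies can be run in parallel and averaged. The true parameter need not be drawn from the prior, as the next result shows.

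**Corollary 6.1.** *Suppose that $\overline\Pi(|\theta-\theta_*|\le s)\ge c_*s^{d_\theta}$ for all $s\le1$ and some $c_*>0$. Then Theorem 6.1(iii) also holds for data drawn from $\mathbb P_{\theta_*}$, with a larger $p$ and with $C$ depending on $c_*$.*

*Proof.* Apply Proposition 4.1 and (2.3) with the prior $\delta_{\theta_*}$, with $\varphi\equiv1$ and $R=\lceil Cn/\varepsilon\rceil$. With $\mathbb P_{\theta_*}$-probability at least $1-\varepsilon/2$, the data are regular with $\kappa=C(n/\varepsilon)^p$, and $\tau_R\le1/2$. By (4.4),
$$\ell(\theta_*)\ge\frac{\mathcal L_n(\theta_*)}{2a_1\cdots a_n}\ge\frac1{2\kappa}.$$
By (4.3), $\ell(\theta)\ge\ell(\theta_*)/2$ on a ball of radius $c(n\kappa^3)^{-2}$ about $\theta_*$. Also $\mathcal L_n(\theta)\ge a_1\cdots a_n\ell(\theta)$. Integrating against the actual prior gives $\mathcal L_n\ge c(\varepsilon/n)^p\mathcal L_n(\theta_*)$.

It follows that $\mathbb P_{\theta_*}(E)\le\varepsilon/2+C(n/\varepsilon)^p\,\mathbb P(E)$ for every set $E$ of data. Apply Theorem 6.1(iii) with $\varepsilon$ replaced by $\varepsilon/(2C(n/\varepsilon)^p)$. ∎

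**Remark 6.1.** The exponents are large and grow with the dimensions. Theorem 6.1 is a statement about complexity, and we do not claim that Algorithm 3 is competitive in practice. Assumption 2.3 enters only through Proposition 3.1, so the theorem extends to any other driving process for which that short-window estimate holds.

## 7 Lower Bounds

In this section $d=1$, the prior is uniform on $\{0,1\}$, and $\varphi=\theta$. We consider arbitrary randomized algorithms, biased or not. They know the prior and the law of $X$, and they access $f$ and $g$ by evaluation. An algorithm *succeeds* if its output is within $1/8$ of $\Pi(\theta=1)$.

**Theorem 7.1.** *There are two classes of models with the following properties for all large $n$. Within each class, the bounds in the assumptions are fixed and $g$ is bounded away from zero.*

*(i) The first class satisfies Assumptions 2.1 and 2.3, and the entries of $f$ lie in $[1/2,3/2]$. Suppose that, on every model of the class, an algorithm succeeds with probability at least $3/4$ for data drawn from that model. Then on some model it makes at least $c\,2^{n/10}$ evaluations in expectation.*

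*(ii) The second class satisfies Assumptions 2.1–2.3. Suppose that, on every model of the class, an algorithm succeeds with probability at least $3/4$ for the data $(1,\dots,1)$. Then on some model it makes at least $e^{\sqrt n/3}$ evaluations in expectation.*

*Proof of (i).* The signal will store a random seed in its digits, look up a long word in a table, and display that word to the sensor.

*The models.* Let $X$ consist of two independent Poisson processes of rate $1/2$, whose jumps have types $0$ and $1$. Let $\mathsf A=\{0,\dots,999\}$ and $m=\lfloor n/10\rfloor$. A model is indexed by a table
$$F:\{0,1\}\times\{0,1\}^m\to\mathsf A^{2n}.$$
Identify a sequence $(x_i)$ in $\mathsf A$ with the number $x=\sum_ix_i2000^{-i}\in[0,1/2)$. Finite sequences are padded with zeros. Two sequences that first differ at position $i$ are at a distance between $2000^{-i}/2$ and $2000^{1-i}$.

After $k$ jumps the state is $k+x$. The next jump, of type $e$, moves it to $k+1+x'$, where:

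- if $k<m$, then $x'$ is $x$ with the digit $e$ put in front;
- if $k=m$ and $x$ is the word $S\in\{0,1\}^m$, then $x'$ is $S$ followed by $F(\theta,S)$;
- if $k>m$, then $x'$ is $x$ with its first digit deleted.

If $k\le2m$, the observation is uniform on $\mathsf A$. If $k>2m$, it equals the first digit of $x$ with probability $1/2$ and is otherwise uniform.

These rules define $f$ and $g$ for $\theta\in\{0,1\}$ on a closed set of states. For $k=m$ we include only the $2^m$ binary words, and for other $k$ we include all sequences. Adding, deleting and reading a first digit are Lipschitz maps. Appending $F(\theta,S)$ moves $x$ by less than $2000^{-m}/2$, and distinct words $S$ are at least that far apart. States with different $k$ are at least $1/2$ apart. So $f$ and $g$ are Lipschitz with absolute constants.

Extend $f$ and $g$ by linear interpolation in $y$ and $\theta$, keeping them constant in $y$ for $y<0$. One evaluation of $f$ depends on at most four entries of the table. The function $g$ does not depend on the table.

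*The data determine $\theta$.* Draw the table uniformly at random. Let $S$ be the seed reached after $m$ jumps, and let $w=F(\theta,S)$. After $2m+i$ jumps, the first digit of $x$ is $w_i$ for $1\le i\le2n$.

Consider the observation times at which the jump count exceeds $2m$ and has increased since the previous observation. By the law of large numbers, their number is asymptotic to $0.8(1-e^{-1})n$. Each of them shows the correct letter with probability at least $1/2$. So, with probability tending to one, $Z_{1:n}$ and $w$ have a common subsequence of length $t=\lceil n/5\rceil$.

Every other entry of the table is independent of the data. It has such a common subsequence with probability at most
$$\binom nt\binom{2n}t1000^{-t}\le(50e^2/1000)^t\le2^{-n/5}.$$
There are $2^{m+1}$ entries. Hence $\theta$ can be recovered from $(Z_{1:n},F)$ with probability tending to one. The posterior mean minimizes mean square error, so $\Pi(\theta=1)-\theta\to0$ in probability.

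*The algorithm cannot find $\theta$.* Suppose that it makes at most $q$ evaluations in expectation on every model. Stop it after $10q$ evaluations and round its output to $0$ or $1$. By Markov's inequality and the previous paragraph, the result equals $\theta$ with probability at least $0.65-o(1)$.

The law of the data given $(\theta,S,F)$ depends only on $w$. We may therefore generate $(w,Z_{1:n})$, a uniform table $F'$ and the uniform pair $(\theta,S)$ independently. The table $F$ is then obtained by writing $w$ into entry $(\theta,S)$ of $F'$.

When the stopped algorithm is run on $F'$, its queries and output are independent of $(\theta,S)$. It touches that entry with probability at most $40q/2^{m+1}$. If it does not, the run on $F$ is identical. Thus
$$0.65-o(1)\le\tfrac12+40q/2^{m+1},$$
which proves (i).

*Proof of (ii).* Let $f\equiv1$, and let $X$ be the symmetric pure-jump process with
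$$\nu(dx)=|x|^{-1}\exp\{-(\log_+|x|)^2\}\,dx.$$
The observations are binary, with $g_\theta(y,1)=\frac12+\frac14\theta\psi(y)$. Either $\psi=0$, or
$$\psi(y)=\psi_x(y):=1\wedge(n+1-|y-x|)_+\quad\text{for some }x\in[D,2D],\qquad D=e^{\sqrt n/2}.$$
Assumptions 2.1 and 2.3 hold with fixed bounds, and Proposition 2.1 gives Assumption 2.2.

If $\psi=0$, then $\Pi(\theta=1)=1/2$. Now let $\psi=\psi_x$. With probability at least $\exp(-n/4-C\sqrt n)$, the process $X$ has exactly one jump with size in $[x-1,x+1]$ before time $n$, and this jump occurs before time $1$. The rest of $X$ is independent of these jumps. It has mean $o(1)$ on $[0,n]$ and variance at most $Cn$. By Kolmogorov's inequality, it stays within $n-1$ of zero with probability tending to one.

On these two events, $\psi_x(Y_k)=1$ for $k=1,\dots,n$. So the posterior odds of $\theta=1$ are at least
$$\tfrac12(3/2)^n\exp(-n/4-C\sqrt n),$$
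which tends to infinity because $\log(3/2)>1/4$. For large $n$, no output is successful for both $\psi=0$ and $\psi=\psi_x$.

At least $D/(3n)$ of the functions $\psi_x$ have disjoint supports. Suppose that the algorithm makes $q$ evaluations in expectation when $\psi=0$. Then one of these supports is visited with probability at most $3nq/D$. The runs for $0$ and for that $\psi_x$ agree unless the support is visited. Success with probability $3/4$ in both cases forces $3nq/D\ge1/2$. Hence $q\ge D/(6n)\ge e^{\sqrt n/3}$ for large $n$. ∎
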